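# Model-Free Detection of Small Smooth Changes under Exponential Mixing: The Exact Worst-Case Delay and a Critical Run Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a change in the marginal density of a stationary process on the $d$-dimensional torus. The change has $L^2$ norm at least $\varepsilon$ and lies in a Sobolev ball of order $s>d/2$. The processes are exponentially $\alpha$-mixing with bounded bivariate densities, and the pre-change density is continuous. We give an explicit delay that is attainable as $\varepsilon\to0$ at every average run length $\gamma$ with $\varepsilon^{-2-d/(2s)}\ll\gamma\le\exp(\varepsilon^{-O(1)})$. For i.i.d., Markov and hidden Markov models with densities bounded above and below, no stopping rule improves its constant, even with full knowledge of the pre-change law. In these models, dependence has no first-order cost up to an explicit critical run length. Beyond it, the cost is determined by the norm of the long-run covariance operator. Under a slightly stronger lower bound on $\gamma$, a multiscale MMD test comes arbitrarily close to this delay without knowing the dynamics, the smoothness or the size of the change. A reference sample longer than the delay by a polylogarithmic factor suffices.

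**Index Terms:** Change point detection, kernel method, minimax delay, mixing processes.

## I. INTRODUCTION

A model-free change detector has a record of normal operation and little else. It does not know the dynamics of the system or the form that a fault will take. Chen, Gupta, Sun and Shroff [1] analyzed such a detector, the MMD-CUSUM test, under mixing conditions. For a fixed kernel and a fixed change, they bounded the average run length (ARL) and the average detection delay (ADD) in terms of the threshold. Under fast $\phi$-mixing their bounds have the same orders as for independent data. They also noted that a fixed kernel responds poorly to high-frequency changes, and suggested bringing minimax kernel tests into the sequential setting.

Two questions lie behind that work. What is the smallest delay that can be guaranteed over a nonparametric class of changes, including the high-frequency ones? How much of that delay is due to dependence? Orders of magnitude cannot settle the second question, since a slowly mixing system could lose a large constant factor.

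We answer both with exact constants for small Sobolev changes. Let $N\asymp\varepsilon^{-d/s}$ be the effective number of frequencies available to the change, and let $L=\log(\gamma\varepsilon^2/\sqrt N)$. The delay has order $(L+\sqrt{LN})/\varepsilon^2$, and its constant is the value of a minimization in two variables. Dependence affects this minimization only by restricting the range of one variable. It therefore costs nothing until that restriction becomes active.

Sections II and III give the background, the problem and the test. Section IV states the results, and Section V evaluates them in an example. Sections VI and VII discuss their scope. All proofs are in the Appendix.

### A. Related works

The first-order theory for known laws is due to Lorden [3], Pollak [4] and Lai [5]. Recent papers obtain first-order optimality with unknown laws, through density estimation [6], e-detectors [7] or conformal martingales [8]. There the delay is a logarithmic false alarm term divided by an information number. Such a formula does not capture the cost of searching over a growing number of frequencies.

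Kernel detectors that scan several window lengths appear in [9], [10]. The detector of [10] is minimax up to logarithmic factors for independent data, with the change measured in a fixed MMD. Kernel monitoring of time series is studied in [11].

In fixed-sample testing, the Sobolev rates are due to Ingster [12] and are attained by MMD tests [13]. Ermakov found the sharp constant in Gaussian white noise [14] and treated small error probabilities [15]. Our kernel uses his weights, and our constant reduces to his when $L\ll N$. The order $L+\sqrt{LN}$ is known from high-confidence identity testing [16], and sharp constants for uniformity testing appear in [17]. Adaptation in testing has an iterated logarithm cost [18]. The null limit law of a small-bandwidth $L^2$ statistic is known to be unaffected by weak dependence [19]. Our critical run length identifies how far into the tail this insensitivity persists.

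### B. Contributions

Under the assumptions in the abstract, we obtain three results.

1. Theorem 1 gives a delay formula that passes from the testing regime $L\ll N$ to Lorden's regime $L\gg N$, with a matching lower bound for regular hidden Markov models. To our knowledge it is new even for i.i.d. data.
2. Theorem 2 attains this delay, within any prescribed factor larger than one, by an adaptive data-driven test.
3. Corollary 3 locates the run length at which dependence starts to increase the delay.

## II. BACKGROUND

### A. RKHS and MMD

Observations lie in the torus $\mathbb T^d=[0,1)^d$. Write $\|g\|_{H^s}^2=\sum_{j\in\mathbb Z^d}|j|^{2s}|\hat g_j|^2$. For $b\ge1$, let $\mathcal T_b$ be the space of real trigonometric polynomials with frequencies $|j|<b$. Its dimension is $K\asymp b^d$, and $\Pi$ is the projection onto it. We use the kernels

$$k(y,y')=\sum_j q_s(j/b)e^{2\pi i j\cdot(y-y')},\qquad q_s(\xi)=(1-|\xi|^{2s})_+ .$$

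The associated operator $\mathcal K$ satisfies $0\preceq\mathcal K\preceq\Pi$. The squared maximum mean discrepancy [2] is $\mathrm{MMD}^2(\mu,\nu)=\langle\mu-\nu,\mathcal K(\mu-\nu)\rangle$.

### B. Mixing processes

For a strictly stationary process, $\alpha(l)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(X_t:t\le0)$ and $F\in\sigma(X_t:t\ge l)$.

**Definition 1.** For $B\ge1$, the class $\mathcal M(B)$ consists of the strictly stationary processes such that, for all $l\ge1$, $\alpha(l)\le Be^{-l/B}$ and $(X_0,X_l)$ has a density bounded by $B$.

In this class, $|\mathrm{Cov}(u(X_0),v(X_l))|$ is at most $4\alpha(l)\|u\|_\infty\|v\|_\infty$ and at most $B^2\|u\|_1\|v\|_1$. Riesz–Thorin interpolation gives

$$|\mathrm{Cov}(u(X_0),v(X_l))|\le Ce^{-l/(2B)}\|u\|_2\|v\|_2. \tag{1}$$

**Definition 2.** The *long-run covariance operator* $\Sigma$ on $L^2(\mathbb T^d)$ and its norm $\Lambda$ are given by

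$$\langle u,\Sigma v\rangle=\sum_{l\in\mathbb Z}\mathrm{Cov}(u(X_0),v(X_l)),\qquad \Lambda=\|\Sigma\|.$$

Suppose the marginal density $f$ is continuous, and let $M_f$ denote multiplication by $f$. The lag-zero term of $\Sigma$ is $M_f-f\otimes f$. Every other term has a bounded kernel, and the series converges in norm. Thus $\Sigma-M_f$ is compact and $\Lambda\ge\max f$. Equality holds for i.i.d. data.

### C. Examples of mixing processes

**Definition 3.** A process is *regular* if $f$ is continuous and positive and $X_t$ is a function of $Z_t$, where $(Z_t)$ is a stationary Markov chain on a standard Borel space whose kernel $\mathsf P$ and invariant law $\pi$ satisfy $c\pi\le\mathsf P(z,\cdot)\le\pi/c$ for some $c>0$ and all $z$.

Subject to the condition on $f$, this covers i.i.d. data, hidden Markov models with a positive finite transition matrix, and systems $X_{t+1}=F(X_t)+W_t \bmod 1$ with nondegenerate Gaussian noise. A regular process belongs to $\mathcal M(B)$ for large $B$.

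Every positive continuous density $f$ and every $\Lambda\ge\max f$ occur for some regular process. Take $u=\pm1$ with $\int uf=0$ and the transition density $f(y')(1+ru(y)u(y'))$. Then $\Sigma=M_f-f\otimes f+\frac{2r}{1-r}fu\otimes fu$, whose norm runs from $\max f$ to infinity as $r$ runs over $[0,1)$.

## III. PROBLEM FORMULATION

### A. Online change point detection

Up to an unknown time $\tau\ge0$, the observations follow $P\in\mathcal M(B)$, which has a continuous marginal density $f$. As in [1], they are then replaced by an independent stationary process $Q$. Let $\mathcal Q_\varepsilon$ be the set of $Q\in\mathcal M(B)$ whose marginal density $f+\Delta$ satisfies

$$\|\Delta\|_2\ge\varepsilon,\qquad \|\Delta\|_{H^s}\le R .$$

For a possibly randomized stopping time $T$, put $\mathrm{ARL}(T)=\mathbb E_\infty T$ and $\mathrm{ADD}_Q(T)=\sup_\tau\mathbb E_\tau[T-\tau\mid T>\tau]$. The benchmark is

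$$\mathrm{ADD}^*=\inf_{T:\ \mathrm{ARL}(T)\ge\gamma}\ \sup_{Q\in\mathcal Q_\varepsilon}\mathrm{ADD}_Q(T),$$

where $T$ may depend on $P,s,R$ and $\varepsilon$. Set

$$N=(R/\varepsilon)^{d/s},\qquad L=\log\big(\gamma\varepsilon^2/\sqrt N\big).$$

**Assumption 1.** The law $P$ and the numbers $d$, $s>d/2$, $R$, $B$ and $A$ are fixed. As $\varepsilon\to0$, the run length $\gamma=\gamma(\varepsilon)$ satisfies $L\to\infty$ and $L\le\varepsilon^{-A}$.

With $\omega(w)=-\log(1-w)-w$, define

$$J_s(\lambda)=\int_{\mathbb T^d}\int_{\mathbb R^d}\omega\big(\lambda f(y)q_s(\xi)\big)\,d\xi\,dy,\qquad 
\Theta_s(x,b)=\inf_{0<\lambda<1/\Lambda}\frac{2x+b^dJ_s(\lambda)}{\lambda}. \tag{2}$$

We drop the subscript $s$ when it is clear. The delay in our results is

$$\boxed{\,D=\inf_{0<\lambda<1/\Lambda}\ \ \inf_{b>(R/\varepsilon)^{1/s}}\ \frac{2L+b^dJ(\lambda)}{\lambda\,(\varepsilon^2-R^2b^{-2s})}\,} \tag{3}$$

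### B. Multiscale MMD test

The inputs are $\gamma$, a tolerance $\eta\in(0,1/2)$, an upper bound $\bar s$ on the smoothness, and an independent reference record of $h$ consecutive observations from $P$.

*Calibration.* Let $\hat\nu_h$ be the empirical measure of the record, and let $\hat f$ be its Fejér mean of order $\lceil\log h\rceil$. Let $\hat\Sigma$ be the sum, over lags $|l|\le\log h$, of the empirical autocovariance matrices of the trigonometric basis of $\mathcal T_{\log h}$. Put $\hat\Lambda=\max(\|\hat\Sigma\|,\max\hat f)$. Define $\hat\Theta$ by (2), using $\hat f$ and $\hat\Lambda$.

*Scales.* Consider triples $(n,b,s')$ from the grids $n=\lceil(1+\eta)^{i}\rceil\in[3,\gamma]$, $b=(1+\eta)^{i'}$ and $s'=(1+\eta)^{i''}d/2\le(1+\eta)\bar s$, with positive integer exponents. Put $x=x_n=\log(\gamma/n)+4\log\log n$. A triple is *active* if

$$K\big(x+\sqrt{xK}\big)\le n/\log^6n \tag{4}$$

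and

$$n\min(1,K/x)\le h/\log^2h. \tag{5}$$

*Stopping rule.* Each active triple is examined at the times $t\ge n$ that are multiples of $\lceil\eta n\rceil$. Let $\hat\mu_{t,n}$ be the empirical measure of the last $n$ observations, and use the kernel with parameters $(b,s')$. The time $\hat T$ is the first at which some examined triple has

$$M_t:=\mathrm{MMD}^2(\hat\mu_{t,n},\hat\nu_h)-\Big(\frac1n+\frac1h\Big)\operatorname{tr}\mathcal K\ \ge\ (1+\eta)\frac{\hat\Theta_{s'}(x_n,b)}{n}. \tag{6}$$

## IV. MAIN RESULTS

The upper bounds rest on a tail estimate for the empirical MMD with the correct constant in the exponent. For the lower bound, we draw a random change and realize it exactly by perturbing the transition kernel.

**Theorem 1.** *Under Assumption 1, $\mathrm{ADD}^*\le(1+o(1))D$. If $P$ is regular and $B$ is at least a constant $B_0(P)$, then*

$$\mathrm{ADD}^*=(1+o(1))\,D .$$

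*Proof:* Appendices D and E. ∎

By Section II-C, $D$ is therefore the exact worst-case delay among processes with a given positive $f$ and a given $\Lambda$, for large $B$. The next theorem shows that knowledge of the model is not needed to reach it.

**Theorem 2.** *Let Assumption 1 hold with $s\le\bar s$ and $L/\log\log(1/\varepsilon)\to\infty$. Suppose that*

$$h\ge\min\{D,\ N/\varepsilon^2\}\,\log^3(1/\varepsilon).$$

*For each $Q\in\mathcal Q_\varepsilon$, with probability $1-o(1)$ over the reference record, the conditional performance of the test (6) satisfies*

$$\mathrm{ARL}(\hat T)\ge\gamma,\qquad \mathrm{ADD}_Q(\hat T)\le(1+C_d\,\eta)D .$$

*The $o(1)$ term is uniform in $Q$, and $C_d$ depends only on $d$.*

*Proof:* Appendix D. ∎

The required record length stops growing with $\gamma$ once $L$ is of order $N$.

Let $D_{\rm iid}$ be the value of (3) for independent data with the same $f$, that is, with $\Lambda=\max f$. Let $v_d$ be the volume of the unit ball in $\mathbb R^d$.

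**Corollary 3.** *The delay (3) has the following properties.*

1. *If $L/N\to0$, then*
$$D\sim\|f\|_2\Big(1+\frac{4s}d\Big)^{d/(4s)}\Big(\frac{2v_d(d+4s)}{d+2s}\Big)^{1/2}\,\frac{\sqrt{LN}}{\varepsilon^2}.$$
2. *If $L/N\to\infty$, then $D\sim2\Lambda L/\varepsilon^2$.*
3. *Suppose $\Lambda>\max f$, and set*
$$\ell_c=\frac{\lambda J'(\lambda)-J(\lambda)}2\Big(1+\frac{2s\lambda J'(\lambda)}{dJ(\lambda)}\Big)^{d/(2s)}\quad\text{at }\lambda=1/\Lambda. \tag{7}$$
*The ratio $D/D_{\rm iid}$ depends on $(\varepsilon,R,\gamma)$ only through $L/N$. It equals $1$ when $L/N\le\ell_c$ and exceeds $1$ when $L/N>\ell_c$.*

*Proof:* Appendix F. ∎

For a regular process with $\Lambda>\max f$, the critical run length is thus $\log\gamma\sim\ell_c(R/\varepsilon)^{d/s}$. In particular, dependence has no first-order cost at any run length in our range that is polynomial in $1/\varepsilon$.

We now state the two concentration results. Write $S=\sum_{t=1}^n(\delta_{X_t}-f)$.

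**Proposition 4.** *Let $P\in\mathcal M(B)$ and let $n$ be large in terms of $B$. If $\|g\|_2\le\sigma$, $\|g\|_\infty\le\delta$ and $1/n\le\sigma\le\delta\le\log^{-2}n$, then*

$$\log\mathbb E\,e^{\langle g,S\rangle}\le\frac n2\langle g,\Sigma g\rangle+C_B\,n\sigma^2\delta\log^2n+1 .$$

*Proof:* Appendix B. ∎

**Proposition 5.** *Fix $P\in\mathcal M(B)$ with $f$ continuous, $s>d/2$ and $\eta>0$. For all sufficiently large $x$, and all $n\ge3$ and $b\ge1$ satisfying (4),*

$$P\Big(\frac{\langle S,\mathcal KS\rangle}n-\operatorname{tr}\mathcal K\ge(1+\eta)\Theta(x,b)\Big)\le e^{-x}.$$

*Proof:* Appendix C. ∎

## V. A WORKED EXAMPLE

Take $d=s=1$ and $X_{t+1}=X_t+\sigma W_t\bmod1$, with $W_t$ standard normal. Then $f=1$, the operator $\Sigma$ is diagonal in the Fourier basis, and $\Lambda=\coth(\pi^2\sigma^2)$. Integration gives

$$J(\lambda)=4-\tfrac43\lambda-4\sqrt{(1-\lambda)/\lambda}\,\arcsin\sqrt\lambda .$$

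For each fixed $\sigma>0$ and large $B$, the minimax delay for $1\ll L\ll R/\varepsilon$ is asymptotic to

$$5^{1/4}\sqrt{20/3}\;\sqrt{RL}\;\varepsilon^{-5/2},$$

which does not involve $\sigma$. For $L\gg R/\varepsilon$ the delay is $\coth(\pi^2\sigma^2)$ times the i.i.d. delay. The critical constant satisfies $\ell_c\sim\frac{4\sqrt5}{15}\Lambda^{-2}$ as $\sigma\to0$.

## VI. DISCUSSION

### A. The least favorable change

Appendix E explains the transition. Below the critical run length, the hardest change is a Gaussian field spread over order $N$ frequencies. Since $\Sigma-M_f$ is compact, dependence has a negligible effect on most of them. Above it, the hardest change also places a positive fraction of its energy in a single direction of nearly maximal long-run variance.

### B. Scope of the assumptions

The condition $s>d/2$ makes $N\varepsilon^2$ polynomially small, which controls the cubic remainders in both bounds. Bounded bivariate densities exclude processes that repeat a value exactly. For such processes $\Sigma-M_f$ need not be compact.

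The lower bound is proved only for regular processes. For other processes, a rule that knows $P$ might recognize the restart at time $\tau$ itself. All asymptotics are for a fixed $P$.

## VII. CONCLUSION

For small Sobolev changes of order $s>d/2$, formula (3) is an attainable delay throughout $\mathcal M(B)$ when $f$ is continuous, and it is the exact first-order minimax delay for regular processes. The ordinary empirical MMD approaches it once the kernel and the window are scanned over suitable grids. The cases of $s\le d/2$, bounded $L$ and slower mixing are not treated here. We also do not determine the shortest sufficient reference record.

## APPENDIX

Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters, including $\eta$. Constants in $O(\eta)$ do not depend on $\eta$.

### A. Auxiliary Facts

**(F1)** Every $u\in\mathcal T_b$ has $\|u\|_\infty\le\sqrt K\|u\|_2$. By Bernstein's derivative inequality, there is a grid of $O(K)$ points on which every such $|u|$ reaches half of its supremum.

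**(F2)** A joint cumulant of order at most four of functions of $X_{t_1},X_{t_2},\dots$, each bounded by one, is $O(\alpha(l))$. Here $l$ is the largest gap between consecutive times.

**(F3)** The function $J(\lambda)/\lambda$ is increasing and $J(\lambda)\gtrsim\lambda^2$. Also $J(\lambda)\lesssim\lambda^2$ for $\lambda\le(1-\eta)/\max f$. Hence

$$\Theta(x,b)\asymp x+\sqrt{xK},\qquad D\asymp(L+\sqrt{LN})/\varepsilon^2 .$$

Restricting $\lambda$ to $(0,(1-\eta)/\Lambda]$ increases $\Theta$ by a factor of at most $(1-\eta)^{-1}$. Substituting $b=rN^{1/d}$ gives

$$\varepsilon^2D=\inf_{\lambda<1/\Lambda,\ r>1}\frac{2L+Nr^dJ(\lambda)}{\lambda(1-r^{-2s})}. \tag{8}$$

So multiplying $L$, $\varepsilon$ or $R$ by $1+O(\eta)$ multiplies $D$ by $1+O(\eta)$.

The next lemma is a limit theorem of Kac–Murdock–Szegő type [20].

**Lemma 6.** *Work on $\mathcal T_b$ or on its mean-zero subspace. Give $\mathcal K$ the symbol $q_s(\xi)$. For continuous $u$ and a fixed compact operator $C$, give the compression of $M_u+C$ the symbol $u(y)$. For any product of such operators, $b^{-d}$ times its trace converges as $b\to\infty$ to the integral of the product of the symbols over $\mathbb T^d\times\{|\xi|<1\}$.*

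*Proof.* A compact operator is a finite-rank operator plus one of small norm, so it contributes $o(b^d)$. By uniform approximation and linearity, we may take each $u$ to be a Fourier character. Multiplication by a character shifts frequencies. The trace vanishes unless the shifts sum to zero, and then it is a Riemann sum for the stated integral. ∎

By polynomial approximation, the lemma extends to expressions that involve continuous functions of self-adjoint products, provided the spectra stay in compact intervals of continuity. Convergence is uniform over compact families of functions. We apply it to $w\mapsto\omega(\lambda w)/\lambda^2$ and $w\mapsto\omega'(\lambda w)/\lambda$. These extend continuously to $\lambda=0$, so the relative errors below are uniform as $\lambda\to0$.

**Lemma 7.** *Consider a process in $\mathcal M(B)$, and let $K^{3/2}\le n$.*

*(a) Let $\varphi:\mathbb T^d\to\mathbb R^K$ satisfy $|\varphi|\lesssim\sqrt K$ and $\|\langle u,\varphi\rangle\|_2\lesssim|u|$ for all $u$. Then the centered sum $U=\sum_{t\le n}(\varphi(X_t)-\mathbb E\varphi(X_t))$ has $\mathrm{Var}|U|^2\lesssim n^2K$.*

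*(b) We have $\operatorname{tr}(\mathcal K\Sigma)=\operatorname{tr}\mathcal K+O(\sqrt K)$ and $\mathbb E\big(\langle S,\mathcal KS\rangle/n-\operatorname{tr}\mathcal K\big)^2\lesssim K$.*

*Proof.* (a) The variance is $2\|\mathrm{Cov}\,U\|_{\rm HS}^2$ plus a sum of fourth cumulants. The first term is $O(n^2K)$ by (1).

For four given times, the sum of cumulants over coordinates is a combination of expected products of two inner products, so it is $O(K^2)$. It is also $O(K^4\alpha(l))$ by (F2). There are $O(n(l+1)^2)$ quadruples with largest gap $l$. The total is $O(nK^2\log^3(2K))=O(n^2K)$.

(b) Regard $k$ as a function of $y\in[-1/2,1/2)^d$. Since $q_s$ is Lipschitz, Parseval's identity gives $\|k\|_2\le\sqrt K$ and $\|(e^{2\pi iy_p}-1)k\|_2\lesssim\sqrt K/b$ for each coordinate $p$. Splitting at $|y|=b^{-1/2}$ and using Cauchy–Schwarz gives $\|k\|_1\lesssim\sqrt K\,b^{-1/4}$.

Lag zero contributes $\operatorname{tr}\mathcal K+O(1)$ to both $\operatorname{tr}(\mathcal K\Sigma)$ and $\mathbb E\langle S,\mathcal KS\rangle/n$. A lag $l\neq0$ contributes $O(\min\{\|k\|_1,K\alpha(|l|)\})$, and these terms sum to $O(\sqrt K)$. Part (a) bounds the variance. ∎

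### B. Proof of Proposition 4

We use the Cantor-type blocking of Merlevède, Peligrad and Rio [21], averaged over translations.

Partition $\mathbb Z$ into blocks of length $m=\lfloor1/(4\delta)\rfloor$ separated by gaps. The gap after block $i$ has length $\lceil C_1(2^{v(i)}+\log n)\rceil$, where $v(i)$ is the 2-adic valuation of $i$, capped at $\lceil\log_2n\rceil$. This pattern is periodic, and the gaps occupy a fraction $\theta\lesssim\delta\log n$. For large $n$, $\theta\le1/2$.

Let $\bar g=g-\int gf$. Then $\langle g,S\rangle$ is the average, over translations of the pattern, of $(1-\theta)^{-1}\sum\bar g(X_t)$, where the sum covers the times in $[1,n]$ that lie in blocks. By convexity it suffices to treat one translation. Write its sum as $\sum_iY_i$, with one term per block. Then $\mathbb EY_i=0$ and $|Y_i|\le1$.

Merge the blocks dyadically. Two adjacent dyadic groups of $2^v$ blocks are separated by at least $C_1(2^v+\log n)$. For large $C_1$, the covariance of the exponentials of their sums is at most

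$$4Be^{-C_1(2^v+\log n)/B}e^{2^{v+1}}\le1/n .$$

Each exponential has mean at least one. The window meets at most two groups of the top level, and there are at most $n$ nontrivial merges. Therefore $\mathbb Ee^{\sum Y_i}\le e\prod_i\mathbb Ee^{Y_i}$.

Since $|Y_i|\le1$, we have $\log\mathbb Ee^{Y_i}\le\mathbb EY_i^2/2+|\mathbb EY_i^3|+\mathbb EY_i^4$. If block $i$ has $m_i$ times in $[1,n]$, then (1) gives

$$\mathbb EY_i^2=(1-\theta)^{-2}m_i\langle g,\Sigma g\rangle+O(\sigma^2).$$

A joint cumulant of order $p\in\{3,4\}$ of the variables $\bar g(X_t)$ is $O(\min\{\sigma^2\delta^{p-2},\delta^p\alpha(l)\})$. Thus

$$|\mathbb EY_i^3|+\mathbb EY_i^4\lesssim m\sigma^2\delta\log^2n+m^2\sigma^4+m\sigma^2\delta^2\log^3n\lesssim\sigma^2\log^2n .$$

Summing over the $O(n\delta)$ blocks proves the claim. ∎

### C. Proof of Proposition 5

We linearize the quadratic form by a truncated Gaussian integral, a device also used in [22]. All $o(\cdot)$ terms refer to $x\to\infty$ and are uniform under (4), which forces $n\ge x$.

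Put $\rho^2=(x+\sqrt{xK})/n$, so that $\sqrt K\rho\le\log^{-3}n$. By (F3), choose $\lambda\le(1-\eta)/\Lambda$ with $(2x+b^dJ(\lambda))/\lambda\le(1+O(\eta))\Theta$. Then $\lambda\asymp\min(1,\sqrt{x/K})$, and hence

$$\lambda n\rho^2\asymp x,\qquad\lambda(K+x)\asymp n\rho^2,\qquad\lambda\sqrt K\gtrsim1. \tag{9}$$

For a unit vector $u\in\mathcal T_b$ and $1/n\le t\le\rho$, Proposition 4 and (F1) give

$$\log\mathbb Ee^{t\langle u,S\rangle}\le Cnt^2+1. \tag{10}$$

Take $t=\rho$. Apply (10) to a $1/2$-net of the unit sphere of size at most $5^K$, and to the normalized functions $\pm k(y,\cdot)$ for $y$ in the grid of (F1). Since $x+\log K\lesssim n\rho^2\lesssim K+x$, the event

$$\mathcal E=\big\{\|\Pi S\|_2\le C(K+x)/\rho,\ \ \|\mathcal KS\|_\infty\le C\sqrt K\,n\rho\big\}$$

has probability at least $1-e^{-2x}$ for large $C$.

Let $g\sim\mathcal N(0,\lambda\mathcal K/n)$ be independent of the data, and put $V=\langle S,\mathcal KS\rangle$. Then $\mathbb E_ge^{\langle g,S\rangle}=e^{\lambda V/(2n)}$, and tilting by $e^{\langle g,S\rangle}$ shifts the mean of $g$ to $\lambda\mathcal KS/n$.

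On $\mathcal E$, this mean has $L^2$ norm $O(\rho)$ and supremum $O(\lambda\sqrt K\rho)$. The pointwise variance of $g$ is at most $\lambda K/n\lesssim\rho^2$. By (F1), on $\mathcal E$ the set

$$\mathcal G=\big\{\|g\|_2\le C'\rho,\ \ \|g\|_\infty\le C'\lambda\sqrt K\rho\sqrt{\log n}\big\}$$

has tilted probability at least $1/2$. By (9), the remainder in Proposition 4 is $O(1+x/\sqrt{\log n})=o(x)$ for $g\in\mathcal G$. Consequently, with $W=\lambda\mathcal K^{1/2}\Sigma\mathcal K^{1/2}\preceq(1-\eta)I$,

$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E}e^{\lambda V/(2n)}\big]&\le2\,\mathbb E_g\big[\mathbf 1_{\mathcal G}\,\mathbb Ee^{\langle g,S\rangle}\big]\le e^{o(x)}\det(I-W)^{-1/2}\\&=\exp\big(\tfrac12\operatorname{tr}W+\tfrac12\operatorname{tr}\omega(W)+o(x)\big).\end{aligned}$$

Since $\lambda^2K\lesssim x$, Lemma 7 gives $\operatorname{tr}W=\lambda\operatorname{tr}\mathcal K+o(x)$. Lemma 6 gives $\operatorname{tr}\omega(W)=b^dJ(\lambda)+o(x)$; for bounded $b$, both traces and integrals are $O(1)$. By Markov's inequality,

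$$P\Big(\frac Vn-\operatorname{tr}\mathcal K\ge\frac{2(1+\eta)x+b^dJ(\lambda)}\lambda\Big)\le e^{-2x}+e^{-(1+\eta)x+o(x)}\le e^{-x}.$$

Rescaling $\eta$ completes the proof. ∎

### D. Proof of Theorem 2 and the upper bound in Theorem 1

Active triples have $n\ge x_n\ge\log(\gamma/n)$. Thus $n$ and $x_n$ tend to infinity uniformly over them. Define $\rho$ for each triple as in Appendix C, so that $\Theta/n\asymp\rho^2$.

*Step 1: the reference record.* The estimates $\hat f$ and $\hat\Sigma$ use polylogarithmically many empirical moments, each with mean square error $O(\log h/h)$. The Fejér means of $f$ converge uniformly, the lag truncation error vanishes by (1), and $\|\Pi\Sigma\Pi\|\to\Lambda$ as $b\to\infty$. So $\|\hat f-f\|_\infty\to0$ and $\hat\Lambda\to\Lambda$ in probability. By (F3) and the continuity of $\omega(w)/w^2$, we get $\hat\Theta/\Theta\to1$ in probability, uniformly over the triples.

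Put $e=\hat\nu_h-f$. Conditions (4) and (5) imply $K^{3/2}\le h$, so only $O(\log h)$ pairs $(b,s')$ occur. By Lemma 7 and Chebyshev's inequality, with probability $1-o(1)$ they all satisfy

$$|\langle e,\mathcal Ke\rangle-\operatorname{tr}\mathcal K/h|\le\sqrt K\log h/h .$$

Together with (5) and $\|\mathcal Ke\|_2^2\le\langle e,\mathcal Ke\rangle$, this yields

$$\langle e,\mathcal Ke\rangle-\operatorname{tr}\mathcal K/h=o(\rho^2),\qquad\|\mathcal Ke\|_2\sqrt{x/n}=o(\rho^2). \tag{11}$$

We condition on a record with these properties.

*Step 2: false alarms.* With no change,

$$M_t=\frac{\langle S,\mathcal KS\rangle}{n^2}-\frac{\operatorname{tr}\mathcal K}n-\frac2n\langle S,\mathcal Ke\rangle+o(\rho^2).$$

By (10) with $t=\sqrt{x/n}$ and by (11), the cross term is $o(\rho^2)$ outside an event of probability $e^{-x}$. Proposition 5 with tolerance $\eta/2$ then bounds the alarm probability of each examination by $2e^{-x_n}$.

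Each $n$ belongs to $O(\log n)$ active triples, and each triple is examined at most $2\gamma/(\eta n)$ times up to time $2\gamma$. Therefore

$$P_\infty(\hat T\le2\gamma)\lesssim\sum_n\log^{-3}n=o(1),$$

since $n$ runs over a geometric grid whose first point tends to infinity. This gives $\mathrm{ARL}(\hat T)\ge\gamma$.

*Step 3: a suitable triple.* In (8) we may bound $r$ above by a constant depending on $\eta$, at the cost of a factor $1+O(\eta)$. By (F3), a nearly optimal $r$ is also bounded away from one. So there is $b\asymp N^{1/d}$ with

$$\Theta_s(L,b)\le(1+O(\eta))D\,(\varepsilon^2-R^2b^{-2s}),\qquad\varepsilon^2-R^2b^{-2s}\asymp\varepsilon^2 .$$

Round $b$ up to its grid, which preserves both statements. Round $s$ up to a grid value $s'$. Since $q_s\le q_{s'}\le(s'/s)q_s$, we have $\Theta_{s'}\le(1+\eta)\Theta_s$, and every admissible change has

$$\mu^2:=\langle\Delta,\mathcal K\Delta\rangle\ge\varepsilon^2-R^2b^{-2s}.$$

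Let $n$ be the first grid value above $(1+C\eta)D$. Then $x_n\sim L$ and $\rho\asymp\varepsilon$. Condition (4) holds because $N\varepsilon^2$ is polynomially small and $\log n\asymp\log(1/\varepsilon)$. Condition (5) holds by the assumption on $h$. For $C$ large in terms of $d$, the threshold in (6) is at most $(1-\eta)\mu^2$.

*Step 4: delay.* Over the reference record, $\langle\Delta,\mathcal Ke\rangle$ has variance $O(\mu^2/h)=o(\mu^4)$. Discarding a further event of probability $o(1)$, we may assume that it is $o(\mu^2)$.

Consider a window lying entirely after $\tau$, and let $S'$ be its sum centered under $Q$. Then

$$M_t=\mu^2+o(\mu^2)+\frac2n\langle S',\mathcal K(\Delta-e)\rangle+\Big(\frac{\langle S',\mathcal KS'\rangle}{n^2}-\frac{\operatorname{tr}\mathcal K}n\Big).$$

By (1) and Lemma 7, the last two terms have second moments $O((\mu^2+\|\mathcal Ke\|_2^2)/n)$ and $O(K/n^2)$. Both are $o(\mu^4)$. So each such examination misses the change with probability at most $p=o(1)$, uniformly in $Q$.

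The first such examination occurs by time $\tau+n+\lceil\eta n\rceil$. Within $10j^2n$ steps after $\tau$, there are $j$ examined post-change windows separated by at least $jn$. All of them miss with probability at most $p^j+jBe^{-jn/B}$. These windows are independent of the pre-change data. Summing the tail gives

$$\mathrm{ADD}_Q(\hat T)\le(1+\eta+o(1))n,$$

which proves Theorem 2.

For the upper bound in Theorem 1, $P$ is known. Use $f$ in place of $\hat\nu_h$, omit the term $1/h$, and use the true $\Theta$. Examine only the triple of Step 3, with $x=\log(4\gamma/(\eta n))$. Then $x\sim L$ requires only $L\to\infty$. Proposition 5 gives $P_\infty(T\le2\gamma)\le1/2$, and Step 4 applies with $e=0$. Finally, let $\eta\downarrow0$. ∎

### E. Proof of the lower bound in Theorem 1

The argument combines a Gaussian prior in the manner of Pinsker [23], the least favorable direction for a Markov chain [24], and Lai's change of measure [5].

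*Step 1: realizing a prescribed change.* Identify functions of $X_t$ with functions of $Z_t$. The reversed kernel $\mathsf P^*$ satisfies the same bounds as $\mathsf P$. The $l$-step densities with respect to $\pi$ converge to one uniformly and geometrically. For bounded $g$ with $\int gf=0$, set

$$\psi=\sum_{l\ge0}\mathsf P^lg,\qquad\psi^*=\sum_{l\ge0}\mathsf P^{*l}g,\qquad a=\psi+\psi^*-g,\qquad\chi(z,z')=\psi(z')-\mathsf P\psi(z).$$

All four functions are $O(\|g\|_\infty)$. The sum $\sum_tg(X_t)$ differs from the martingale $\sum_t\chi(Z_{t-1},Z_t)$ by $O(\|g\|_\infty)$. Using the minorization and $g=\psi-\mathsf P\psi$, we get

$$\langle g,\Sigma g\rangle=\mathbb E\chi^2\ge c\,\mathrm{Var}_\pi\psi\ge\tfrac c4\mathrm{Var}_\pi g .$$

Hence $\Sigma$ is invertible on the space $L_0^2$ of functions with zero integral. The operator $\Sigma-M_f$ has a bounded kernel. It follows that $\Sigma^{-1}-M_{1/f}$ is compact on $L_0^2$ and that $\|\Sigma^{-1}u\|_\infty\lesssim\|u\|_\infty$.

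Let $\Delta\in L_0^2$ have $\|\Delta\|_\infty\le\delta:=\varepsilon\log(1/\varepsilon)$. Take $g=\Sigma^{-1}\Delta$, centered under $f$. The pair law

$$\pi(dz)\,\mathsf P(z,dz')\,\big(1+\psi^*(z)+\psi(z')\big)$$

has both marginals equal to $(1+a)\pi$. It therefore defines a stationary chain, whose kernel has density $1+\chi(z,z')/(1+a(z))$ with respect to $\mathsf P$. Call its law $Q_\Delta$.

For a function $u$ of $X_0$, we have $\int ua\,d\pi=\langle u,\Sigma g\rangle$. The observed marginal density is thus exactly $f+\Delta$. For small $\varepsilon$, the new chain satisfies the kernel bounds of Definition 3 with $c/2$. Its observation process lies in $\mathcal M(B)$ once $B\ge B_0(P)$.

Expand the log-likelihood ratio of $(Z_1,\dots,Z_n)$ to second order. The quadratic term per step is $-(a\chi+\chi^2/2)$. Under $Q_\Delta$ it has mean $-\langle g,\Sigma g\rangle/2+O(\delta^3)$, and its sum has variance $O(n\delta^4)$. So, under $Q_\Delta$ and uniformly in $\Delta$,

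$$\log\frac{dQ_\Delta}{dP}=\sum_{t\le n}g(X_t)-\frac n2\langle\Delta,\Sigma^{-1}\Delta\rangle+O_{\mathbb P}(1+n\delta^3). \tag{12}$$

For $n\lesssim D$, the error is $o_{\mathbb P}(L)$, because $\sqrt N\varepsilon$ is polynomially small.

*Step 2: the prior.* Fix $\eta>0$. Put $\varepsilon_1=(1+\eta)\varepsilon$, $R_1=R/(1+\eta)$ and $\lambda_1=1/((1+\eta)\Lambda)$. Fix a trigonometric polynomial $v\in L_0^2$ of unit norm with $\langle v,\Sigma^{-1}v\rangle\le(1+\eta)^2\lambda_1$. Passing to subsequences, we may assume that $L/N$ is bounded or tends to infinity.

Suppose first that $L/N$ is bounded. Minimize the ratio in (3), with $(\varepsilon_1,R_1)$ in place of $(\varepsilon,R)$, over $b$ and $\lambda\le\lambda_1$. Let $n_*$ be the minimum and $(\lambda,b)$ a minimizer. By (F3),

$$n_*\ge(1-O(\eta))D,\qquad K\asymp N,\qquad\lambda^2K\asymp L,\qquad\lambda K\asymp n_*\varepsilon^2 .$$

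The first-order conditions in $b$ and $\lambda$ read

$$n_*R_1^2b^{-2s}=\frac d{2s}\frac{b^dJ}\lambda,\qquad m:=\frac{2L-b^d(\lambda J'-J)}{\lambda n_*}\ge0, \tag{13}$$

and $m=0$ unless $\lambda=\lambda_1$.

On the mean-zero subspace of $\mathcal T_b$, let $\Gamma$ be the compression of $\Sigma^{-1}$. Define

$$W=\lambda\Gamma^{-1/2}\mathcal K\Gamma^{-1/2},\qquad G=W(I-W)^{-1},\qquad H=\Gamma^{-1/2}G\,\Gamma^{-1/2}/n_* .$$

Since $\Gamma\succeq I/\Lambda$, we have $\|W\|\le1/(1+\eta)$ and $\|G\|\lesssim\lambda$. Our prior is

$$\nu:\quad\Delta\sim\mathcal N(\sqrt m\,v,\ H).$$

The symbols of $\Gamma$, $W$ and $G$ are $1/f$, $w=\lambda fq_s$ and $\omega'(w)=w/(1-w)$. Differentiating the scaling identity

$$\iint\omega\big(\lambda f(1-t|\xi|^{2s})_+\big)=t^{-d/(2s)}J$$

at $t=1$ gives $\iint f|\xi|^{2s}\omega'(w)=dJ/(2s\lambda)$. Lemma 6 and (13) now yield

$$\begin{aligned}&n_*\operatorname{tr}(H\mathcal K)\sim b^dJ',\qquad\operatorname{tr}(H(I-\mathcal K))\sim R_1^2b^{-2s},\\&\operatorname{tr}\big(G-\log(I+G)\big)\sim b^d(\lambda J'-J).\end{aligned} \tag{14}$$

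By the definitions of $n_*$ and $m$, it follows that $m+\operatorname{tr}H\sim\varepsilon_1^2$.

On $\mathcal T_b$ we have $\|u\|_{H^s}^2=b^{2s}\langle u,(I-\mathcal K)u\rangle$. Also $\|H\|\lesssim\varepsilon^2/K$ and $m\lesssim\varepsilon^2$. Chebyshev's inequality gives $\|\Delta\|_2/\varepsilon_1\to1$ and $\|\Delta\|_{H^s}\to R_1$ in probability. By (F1), $\|\Delta\|_\infty=O_{\mathbb P}(\varepsilon\sqrt{\log K})$. Thus the set

$$\mathcal A=\{\|\Delta\|_2\ge\varepsilon,\ \|\Delta\|_{H^s}\le R,\ \|\Delta\|_\infty\le\delta\}$$

has $\nu(\mathcal A)\to1$.

If instead $L/N\to\infty$, take a fixed $b$ with $v\in\mathcal T_b$. Put $G=H=0$, $m=\varepsilon_1^2$ and $n_*=2L/(\lambda_1\varepsilon_1^2)$. Again $\nu(\mathcal A)\to1$. By (8), $D\sim2\Lambda L/\varepsilon^2$, so $n_*\ge(1-O(\eta))D$.

In both cases,

$$\tfrac12n_*m\langle v,\Gamma v\rangle+\tfrac12\operatorname{tr}\big(G-\log(I+G)\big)\le(1+\eta)^2L+o(L). \tag{15}$$

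*Step 3: the mixture likelihood ratio.* Let $n=\lfloor n_*/(1+\eta)^3\rfloor$. Define a vector $\varphi(y)$ by requiring that $\langle u,\varphi(\cdot)\rangle$ equal $\Sigma^{-1}\Gamma^{-1/2}u$, centered under $f$. By Step 1 and (F1), it satisfies the hypotheses of Lemma 7(a). Set

$$U=n^{-1/2}\sum_{t\le n}\varphi(X_t),\qquad\theta=\sqrt n\,\Gamma^{1/2}\Delta .$$

The main term of (12) is $\langle\theta,U\rangle-|\theta|^2/2$.

Under $\nu$, write $\theta=\theta_1+\theta_0$. Here $\theta_1$ is deterministic with $|\theta_1|^2\lesssim L$, and $\theta_0\sim\mathcal N(0,G_n)$ with $G_n=(n/n_*)G$. Put $W_n=G_n(I+G_n)^{-1}$ and $U'=U-\theta_1$. Gaussian integration shows that $\mathcal L=\int e^{\langle\theta,U\rangle-|\theta|^2/2}d\nu$ satisfies

$$\log\mathcal L=\tfrac12|\theta_1|^2+\langle\theta_1,U'\rangle+\tfrac12\langle U',W_nU'\rangle-\tfrac12\log\det(I+G_n). \tag{16}$$

Now draw $\Delta$ from $\nu$ conditioned on $\mathcal A$, and draw the data from $Q_\Delta$. Then $\mathbb E[U\mid\Delta]=\theta$, so $U'=\theta_0+\zeta$ with $\zeta$ conditionally centered.

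Under $P$, the long-run covariance of $\varphi$ is $I$. For $l\lesssim\log n$, the density of $(Z_0,\dots,Z_l)$ under $Q_\Delta$ relative to $P$ is $1+O((l+1)\delta)$. Larger lags are negligible by (1). Hence $\|\mathrm{Cov}(\zeta\mid\Delta)-I\|\lesssim\delta\log^2n$. When $G\ne0$, Lemma 7(a) gives

$$\langle\zeta,W_n\zeta\rangle=\operatorname{tr}W_n+O(\lambda K\delta\log^2n)+O_{\mathbb P}(\lambda\sqrt K)=\operatorname{tr}W_n+o_{\mathbb P}(L).$$

Each of $\langle\theta_1,U'\rangle$, $\langle\theta_0,W_n\zeta\rangle$ and $\langle\theta_0,W_n\theta_0\rangle-\operatorname{tr}(W_nG_n)$ is $O_{\mathbb P}(\sqrt L)$, by its second moment. Since $W_n(I+G_n)=G_n$, equation (16) becomes

$$\log\mathcal L=\tfrac12|\theta_1|^2+\tfrac12\operatorname{tr}\big(G_n-\log(I+G_n)\big)+o_{\mathbb P}(L)\le\frac L{1+\eta}+o_{\mathbb P}(L).$$

The inequality uses (15) and the fact that $t-\log(1+t)$ is convex and vanishes at zero.

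Let $\eta'=\eta/(3+3\eta)$. Outside an event of probability $o(1)$, the error in (12) is at most $\eta'L$ and $\log\mathcal L\le(1-2\eta')L$. Change measure on this good event and integrate over $\Delta$. Uniformly over events $E$ determined by $X_1,\dots,X_n$, we obtain

$$\begin{aligned}\int_{\mathcal A}Q_\Delta(E)\,d\nu&\le o(1)+e^{\eta'L}\,\mathbb E_P\big[\mathcal L\,\mathbf 1_E\,\mathbf 1\{\log\mathcal L\le(1-2\eta')L\}\big]\\&\le o(1)+e^{(1-\eta')L}P(E).\end{aligned} \tag{17}$$

*Step 4: stopping rules.* Let $\mathrm{ARL}(T)\ge\gamma$. We have $\sum_\tau P_\infty(\tau<T\le\tau+n)\le n$ and $\sum_\tau P_\infty(T>\tau)\ge\gamma$. So some $\tau$ with $P_\infty(T>\tau)>0$ satisfies

$$P_\infty(T\le\tau+n\mid T>\tau)\le2n/\gamma\lesssim Le^{-L}.$$

Condition on the past up to $\tau$ and on the randomization of the rule. With no change, the law of the next $n$ observations dominates $c$ times their stationary law, by Definition 3. Applying (17) and averaging over $\{T>\tau\}$ gives

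$$\int_{\mathcal A}P_{\tau,Q_\Delta}(T\le\tau+n\mid T>\tau)\,d\nu\le o(1)+O(Le^{-\eta'L})=o(1).$$

Some $\Delta\in\mathcal A$ therefore has $\mathrm{ADD}_{Q_\Delta}(T)\ge(1-o(1))n\ge(1-O(\eta))D$. Letting $\eta\downarrow0$ completes the proof. ∎

### F. Proof of Corollary 3

If $L/N\to0$, then (F3) shows that a nearly optimal $\lambda$ in (8) tends to zero. In that limit,

$$J(\lambda)\sim\tfrac12\lambda^2\|f\|_2^2\int q_s^2,\qquad\int q_s^2=\frac{8s^2v_d}{(d+2s)(d+4s)} .$$

Minimizing over $\lambda$ leaves $2\|f\|_2(LNr^d\int q_s^2)^{1/2}/(1-r^{-2s})$. This is smallest at $r^{2s}=1+4s/d$, which gives part 1.

For part 2, (8) is always at least $2\Lambda L$. Choosing a fixed $\lambda$ close to $1/\Lambda$ and a fixed large $r$ gives the reverse bound asymptotically.

For part 3, the dependence on $L/N$ alone follows from (8). In the variables $\lambda$ and $u=\lambda r^{-2s}$,

$$r^dJ(\lambda)=F(\lambda,u):=\iint\omega\big(f(y)(\lambda-u|\xi|^{2s})_+\big)\,d\xi\,dy .$$

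This function is strictly convex on $0<u<\lambda<1/\max f$. A stationary point of $(2L+NF)/(\lambda-u)$ with value $z$ is a stationary point and a zero of the strictly convex function $2L+NF-z(\lambda-u)$. It is therefore the unique minimizer of the ratio.

Solving the stationarity equations shows that a stationary point with first coordinate $\lambda$ exists exactly when $L/N=\ell(\lambda)$, where $\ell(\lambda)$ is the expression in (7). By uniqueness, $\ell$ is injective. It is continuous, positive and tends to zero with $\lambda$, so it is increasing.

If $L/N\le\ell_c$, the minimizer for $D_{\rm iid}$ thus has $\lambda\le1/\Lambda$, and $D=D_{\rm iid}$. Conversely, suppose $D=D_{\rm iid}$. The minimizer over $\lambda\le1/\Lambda$ is then an interior minimizer for $D_{\rm iid}$, and so $L/N=\ell(\lambda)\le\ell_c$. ∎
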